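\documentclass[journal,twocolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathrm{E}}
\newcommand{\K}{\mathcal{K}}

\begin{document}
\title{A Short Proof of the State-Invariant Control Rule for Battery Storage in Primary Frequency Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Zhao, Tang and Low found that a battery energy storage system (BESS) providing primary frequency control (PFC) should steer its state of charge (SoC) into a fixed range between frequency excursions. We give a short proof that uses no derivatives. It covers their discounted model with any nonnegative electricity price and penalty rate, independent inputs, and finite mean regulation energy. When the penalty rate is at least the price, the SoC constraint can be removed from the Bellman operator, and the convexity and slope bounds needed for induction follow from one formula. Otherwise it is always optimal to discharge. The range is a single point when the efficiency is 1 or the price is 0. It converges to a point in either limit provided the limiting target is unique, as the original argument presumes. Two examples show that convergence can fail without this proviso.
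\end{abstract}

\section*{Nomenclature}
\begin{tabular}{ll}
$c_e$, $c_p$ & electricity price, penalty rate\\
$\eta$, $\alpha$ & efficiency, discount factor\\
$E_{max}$, $P_{max}$ & energy and power limits\\
$I$ & time until the next excursion\\
$E_{PFC}$, $q$ & energy and sign of an excursion\\
$s$, $\pi$ & current SoC, target SoC\\
$R$ & largest SoC change possible in time $I$\\
$X$ & SoC change requested by an excursion\\
$c_+$, $c_-$ & buying and selling prices of stored energy\\
$a$, $b$ & overflow and shortage penalty rates\\
\end{tabular}

\section{Introduction}

Grid frequency drifts whenever generation and load are out of balance. Primary frequency control (PFC) is the fastest of the reserves that oppose this drift, and battery energy storage systems (BESSs) respond quickly enough to provide it. Their limitation is energy: an empty battery cannot supply power, and a full one cannot absorb it. An operator therefore trades electricity between frequency excursions to reposition the state of charge (SoC). Early work chose SoC limits for this purpose by simulation \cite{oudalov}.

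Zhang, Zhao, Tang and Low \cite{zztl} cast the problem as a discounted dynamic program. Their main result, \cite[Theorem 1]{zztl}, says that it is optimal to steer the SoC into a range that does not depend on the current state. Their proof differentiates the Bellman equation twice and signs the resulting terms using first-order optimality conditions. It then solves an integral equation for the second derivative by a further contraction argument, and returns to the first-order conditions to show that they are sufficient. We know of no other proof for this model.

Related threshold rules are well known. Secomandi \cite{secomandi} obtained two targets for commodity storage with rate limits. Closest to our setting, van de Ven \emph{et al.} \cite{vandeven} obtained two thresholds for a lossy battery. They prove convexity by value iteration and infimal convolution, prove monotonicity by a separate comparison, and locate the thresholds by a case analysis of subgradients. In both models the rate limit is known at decision time, and no random request drives the store past its bounds. Ciarallo \emph{et al.} \cite{ciarallo} showed that order-up-to policies remain optimal under random capacity, and Chen \emph{et al.} \cite{chen} gave a general convex reformulation for randomly truncated decisions.

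We borrow the induction scheme of \cite{vandeven}, and our Lemma \ref{lem:target} is an elementary two-sided form of the random-capacity principle in \cite{ciarallo,chen}. Bounding slopes to keep convexity across a truncation is familiar from lost-sales inventory theory \cite{zipkin}, and replacing a constraint by a linear penalty is exact penalization \cite{clarke}. Our observation is that the model's own regulation penalty can serve as this exact penalty. The contributions are the following.

\begin{itemize}
\item We prove that a fixed range is optimal for all nonnegative prices and penalty rates, given independent inputs and finite mean regulation energy. The proof needs no densities, derivatives, subgradients or optimality conditions. Its only tools are value iteration and elementary convexity.
\item We include penalty rates below the electricity price. There the optimal cost need not be convex, contrary to \cite[Proposition 1]{zztl}, so convexity alone cannot give the whole theorem.
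\item We make the collapse of the range precise. The argument in \cite{zztl} shows that the two ends agree \emph{at} unit efficiency or zero price. We prove this, and also prove convergence when the limiting target is unique. Without uniqueness, the limit statement in \cite{zztl} is false if read literally.
\end{itemize}

Sections \ref{sec:model} and \ref{sec:form} recall the model and its Bellman equation. Section \ref{sec:control} contains the theorem and its complete proof. Section \ref{sec:examples} gives the counterexamples, and Section \ref{sec:concl} concludes. The battery sizing problem of \cite{zztl} is not treated.

\section{System Model}\label{sec:model}

The model is that of \cite{zztl}, with energies and costs divided by the capacity $E_{max}$. Write $x^+=\max(x,0)$ and $[x]_l^h=\min(h,\max(l,x))$.

\subsection{System Timeline}

Each stage consists of a quiet interval of length $I\ge0$ followed by a frequency excursion. The excursion asks the BESS to absorb ($q=1$) or supply ($q=-1$) an energy $E_{PFC}\ge0$, the product of the requested power and its duration. The variables $I$, $E_{PFC}$ and $q$ are mutually independent and i.i.d.\ across stages. We assume $\E[E_{PFC}]<\infty$, so that expected penalties are finite. The efficiency is $\eta\in(0,1]$, the electricity price is $c_e\ge0$, and the penalty rate is $c_p\ge0$.

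\subsection{BESS Operation}

At the start of a stage the operator sees the SoC $s\in[0,1]$ and picks a target $\pi\in[0,1]$. The battery moves toward $\pi$ at power $P_{max}$, stopping when it arrives or when the excursion begins. It thus reaches
\[
y=[\pi]_{s-R}^{s+R},\qquad R=P_{max}I/E_{max}.
\]
This costs $c(y-s)$, where $c$ is the convex function
\[
c(u)=\begin{cases}c_+u,&u\ge0,\\ c_-u,&u\le0,\end{cases}
\qquad c_+=\frac{c_e}{\eta}\ \ge\ c_-=\eta c_e .
\]
The excursion then requests the SoC change
\[
X=\begin{cases}\eta E_{PFC}/E_{max},&q=1,\\ -E_{PFC}/(\eta E_{max}),&q=-1.\end{cases}
\]
The next stage starts at $[y+X]_0^1$. Unserved energy is charged at rate $c_p$ on the grid side. This gives the penalty $\rho(y+X)$, where
\[
\rho(x)=a(x-1)^++b(-x)^+,\qquad a=\frac{c_p}{\eta},\quad b=\eta c_p .
\]

\section{Problem Formulation}\label{sec:form}

Extend any function $f$ on $[0,1]$ to the real line by
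\[
\widehat f(x)=f\big([x]_0^1\big)+\rho(x).
\]
This attaches a ray of slope $-b$ on the left and a ray of slope $a$ on the right. Let $\alpha\in(0,1)$ be the discount factor. For a cost-to-go $V\in C[0,1]$ and $s,y\in[0,1]$, define
\begin{align}
G(y)&=\E\big[\widehat{\alpha V}(y+X)\big],\label{eq:G}\\
F_s(y)&=c(y-s)+G(y),\nonumber\\
TV(s)&=\min_{\pi\in[0,1]}\E\Big[F_s\big([\pi]_{s-R}^{s+R}\big)\Big].\label{eq:T}
\end{align}
Here $G(y)$ is the expected penalty plus discounted future cost when an excursion begins at SoC $y$. The Bellman equation \cite[Eq.~(10)]{zztl} for the optimal cost $H^*$ is exactly $V^*=TV^*$, with $V^*=H^*/E_{max}$. A target is optimal at $s$ if it attains the minimum in \eqref{eq:T} for $V=V^*$.

By dominated convergence and compactness, $T$ maps $C[0,1]$ into itself. Changing $V$ by at most $\varepsilon$ changes $G$, and hence $TV$, by at most $\alpha\varepsilon$. So $T$ is a contraction, and $T^k0\to V^*$ uniformly.

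\section{Optimal BESS Control}\label{sec:control}

Put
\[
G_+(y)=G(y)+c_+y,\qquad G_-(y)=G(y)+c_-y,
\]
and write $G^*$, $G^*_\pm$ for these functions when $V=V^*$.

\begin{theorem}\label{thm:main}
In the model of Section \ref{sec:model}, let $\pi^*_{low}$ and $\pi^*_{high}$ be the smallest minimizers on $[0,1]$ of $G^*_+$ and $G^*_-$, respectively.
\begin{itemize}
\item[(a)] We have $\pi^*_{low}\le\pi^*_{high}$, and at every stage and state $s$ an optimal target is
\begin{equation}\label{eq:rule}
\pi^*(s)=\begin{cases}
\pi^*_{low},& s<\pi^*_{low},\\
s,&\pi^*_{low}\le s\le\pi^*_{high},\\
\pi^*_{high},& s>\pi^*_{high}.
\end{cases}
\end{equation}
\item[(b)] If $\eta=1$ or $c_e=0$, then $G^*_+=G^*_-$ and $\pi^*_{low}=\pi^*_{high}$.
\item[(c)] Let $\eta\to1$ or $c_e\to0$ with the other data fixed, and let $G_0$ be the common function in (b) at the limit. Every limit point of either threshold minimizes $G_0$. If $G_0$ has a unique minimizer, both thresholds converge to it.
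\end{itemize}
\end{theorem}

The uniqueness in (c) is implicit in \cite{zztl}, where each threshold is defined as \emph{the} root of a first-order condition.

We first show that one target is best for every value of $R$ at once. Call a continuous function on $[0,1]$ \emph{unimodal} if it is nonincreasing up to its smallest minimizer and nondecreasing afterwards. Continuous functions that are convex or increasing are unimodal.

\begin{lemma}\label{lem:target}
Suppose $G_+$ and $G_-$ are unimodal, with smallest minimizers $l$ and $h$. Then $l\le h$, the target $[s]_l^h$ attains the minimum in \eqref{eq:T}, and
\begin{equation}\label{eq:swap}
TV(s)=\E\Big[\min_{y\in[0,1],\ |y-s|\le R}F_s(y)\Big].
\end{equation}
\end{lemma}

\begin{proof}
Since $G_+-G_-$ is nondecreasing, $G_+$ is nondecreasing on $[h,1]$, so $l\le h$. Up to additive constants, $F_s$ equals $G_-$ on $[0,s]$ and $G_+$ on $[s,1]$. Hence $F_s$ is nonincreasing and then nondecreasing. It turns at $l$ if $s<l$, at $h$ if $s>h$, and at $s$ otherwise, that is, at $[s]_l^h$.

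On the interval $[0,1]\cap[s-R,s+R]$, the function $F_s$ is therefore least at the point nearest to $[s]_l^h$. This is the point reached with target $[s]_l^h$, and every other target reaches a point of the same interval. Now take expectations.
\end{proof}

Next we find a class of functions that $T$ preserves. By the \emph{slopes} of a function we mean its difference quotients. Let $\K$ consist of the $V\in C[0,1]$ that
\begin{itemize}
\item are convex with slopes in $[-b,a]$, if $c_p\ge c_e$;
\item have slopes at least $-c_-$, if $c_p<c_e$.
\end{itemize}

\begin{proposition}\label{pro:inv}
If $V\in\K$, then $G_+$ and $G_-$ are unimodal and $TV\in\K$.
\end{proposition}

\begin{proof}
Suppose $c_p\ge c_e$, so that $b\ge c_-$. For every $f\in\K$, the extension $\widehat f$ is convex on $\mathbb R$ with slopes in $[-b,a]$. Since $\alpha V\in\K$ and \eqref{eq:G} averages translates of $\widehat{\alpha V}$, we get $G\in\K$. In particular $G_\pm$ are convex, and \eqref{eq:swap} holds.

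For $s\in[0,1]$, the function $y\mapsto c(y-s)+\widehat G(y)$ extends $F_s$ to $\mathbb R$. It has slope $c_--b\le0$ to the left of $0$ and slope $c_++a\ge0$ to the right of $1$. Replacing $y$ by $[y]_0^1$ thus increases neither this function nor $|y-s|$. So the constraint $y\in[0,1]$ can be dropped from \eqref{eq:swap}, which becomes
\begin{equation}\label{eq:key}
TV(s)=\E\Big[\min_{|u|\le R}\big\{c(u)+\widehat G(s+u)\big\}\Big].
\end{equation}
The expression in braces is jointly convex in $(s,u)$, and its slopes in $s$ lie in $[-b,a]$. The interval $|u|\le R$ does not depend on $s$. Minimizing over it and then averaging therefore preserves both convexity and the slope bounds, so $TV\in\K$.

Suppose instead $c_p<c_e$, so that $b<c_-$. The slopes of $\widehat{\alpha V}$, and hence of $G$, are at least $-\max(b,\alpha c_-)>-c_-$. Thus $G_\pm$ are strictly increasing, and Lemma \ref{lem:target} applies with $l=h=0$. It gives
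\[
TV(s)+c_-s=\E\big[G_-\big((s-R)^+\big)\big].
\]
The right side is nondecreasing in $s$, so $TV\in\K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The class $\K$ contains $0$ and is closed under uniform limits. By Proposition \ref{pro:inv}, $V^*=\lim_kT^k0$ lies in $\K$ and $G^*_\pm$ are unimodal. Lemma \ref{lem:target} now gives (a). If $\eta=1$ or $c_e=0$, then $c_+=c_-$, which gives (b).

For (c), let $(\eta,c_e)$ range over a compact subset of $(0,1]\times[0,\infty)$. As in Section \ref{sec:form}, $T$ is a contraction on the continuous functions of $(s,\eta,c_e)$. Hence $V^*$ and $G^*_\pm$ are jointly continuous in the SoC and these parameters. Pass to the limit along convergent subsequences in
\[
G^*_+(\pi^*_{low})\le G^*_+(y),\qquad G^*_-(\pi^*_{high})\le G^*_-(y).
\]
Every limit point then minimizes $G_0$. If the minimizer is unique, convergence follows from compactness of $[0,1]$.
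\end{proof}

\begin{remark}
Suppose $\Pr\{R>1\}>0$, as is assumed in \cite{zztl}. Since \eqref{eq:rule} is best for every value of $R$, any other optimal target must also minimize $F_s$ on $[0,1]$. If $G^*_+$ and $G^*_-$ have unique minimizers, then, being convex or strictly increasing, they are strictly monotone on each side of them. In that case \eqref{eq:rule} is the only optimal target.
\end{remark}

The following condition on the data guarantees the uniqueness in (c). It is proved in Appendix \ref{app:unique}.

\begin{proposition}\label{pro:unique}
If $c_p>0$ and $E_{PFC}$ has a density that is positive on $(0,E_{max}/\eta)$, then $G^*_+$ and $G^*_-$ have unique minimizers.
\end{proposition}

\section{Examples}\label{sec:examples}

The first two examples show that uniqueness cannot be omitted from either limit in Theorem \ref{thm:main}(c), however the optimal range is selected. The third explains why $\K$ has two forms. Throughout, $E_{max}=P_{max}=1$, $q=-1$ almost surely, and $I$ and $E_{PFC}$ have densities. Each example has $\Pr\{R>1\}>0$, as \cite{zztl} requires. The claims are verified in Appendix \ref{app:examples}.

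\subsection{Ranges That Do Not Collapse}

\begin{example}[$c_e\to0$]\label{ex:price}
Let $I>1$ and $0<E_{PFC}<\eta/2$ almost surely, with $\eta^2<\alpha$ and $c_p>0$. Choose $\delta>0$ such that $\Pr\{-X>\delta\}>\eta^2/\alpha$. For all $0<c_e\le\eta^2c_p$, every optimal range has length at least $\delta$.
\end{example}

\begin{example}[$\eta\to1$]\label{ex:eta}
Let $I>1$ almost surely and $c_p=(2-\alpha)c_e>0$. Let $E_{PFC}$ have half its mass in $(1,3)$ and half in $(0,\frac12)$, with positive density on the latter interval. For $\frac12<\eta<1$, every optimal range contains $[\frac1{2\eta},1]$.
\end{example}

\subsection{A Nonconvex Optimal Cost}

\begin{example}\label{ex:nonconvex}
Let $c_p=0$ and $c_e=\eta=1$. Let $E_{PFC}\in(\frac12,\frac34)$ almost surely, and let $I$ have half its mass in $(0,\frac14)$ and half in $(1,2)$. Then $V^*$ is not convex, and the same holds for all sufficiently small $c_p>0$.
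\end{example}

\section{Conclusions}\label{sec:concl}

In the model of Section \ref{sec:model}, the optimality of a fixed SoC range rests on two facts. First, the same target is best however long the quiet interval lasts. Second, when $c_p\ge c_e$, the regulation penalty already enforces the SoC limits, which leads to \eqref{eq:key}. When $c_p<c_e$, the battery should simply be discharged. The range is a point at unit efficiency or zero price, and it tends to a point in these limits when the limiting target is unique. It would be interesting to know how much of the argument survives when the lengths of the quiet intervals are correlated with the excursions.

\appendices

\section{Proof of Proposition \ref{pro:unique}}\label{app:unique}

\begin{proof}
If $c_p<c_e$, the proof of Proposition \ref{pro:inv} shows that $G^*_\pm$ are strictly increasing. Otherwise write
\[
G^*(y)=(1-\alpha)\E[\rho(y+X)]+\alpha\E\big[\widehat{V^*}(y+X)\big].
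\]
The second term is convex because $V^*\in\K$. For $0\le y<y'\le1$, the interval $(y+X,y'+X)$ contains one of the kinks $0,1$ of $\rho$ with positive probability. So the first term is strictly convex, and hence so are $G^*_\pm$.
\end{proof}

\section{Verification of the Examples}\label{app:examples}

In Examples \ref{ex:price} and \ref{ex:eta}, every target is reached and $c_p\ge c_e$. Let $[l,h]$ be any optimal range. Optimality at $s=0$ and $s=1$ forces $l$ to minimize $G^*_+$ and $h$ to minimize $G^*_-$.

Put $m=-(G^*)'$ and $v=-(V^*)'$. Since $V^*$ is Lipschitz and $X$ has a density, \eqref{eq:G} gives
\begin{equation}\label{eq:m}
m(y)=b\Pr\{y+X<0\}+\alpha\E\big[v(y+X)\mathbf 1_{y+X>0}\big].
\end{equation}
Moreover $V^*(s)=F_s([s]_l^h)$, so $v$ equals $c_+$ on $(0,l)$, $m$ on $(l,h)$, and $c_-$ on $(h,1)$. As $G^*$ is convex, this means $v=[m]_{c_-}^{c_+}$ almost everywhere.

\begin{proof}[Example \ref{ex:price}]
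For $y\ge\frac12$, \eqref{eq:m} gives $m(y)\le\alpha c_+<c_+$, so $l\le\frac12$. Also $\delta<\frac12$ and $b\ge c_+$. Hence, for $l\le y\le l+\delta$,
\[
m(y)\ge\alpha c_+\Pr\{y+X<l\}>\eta^2c_+=c_- .
\]
Thus $G^*_-$ is strictly decreasing on $[l,l+\delta]$, and $h\ge l+\delta$.
\end{proof}

\begin{proof}[Example \ref{ex:eta}]
Put $d=1/(2\eta)\in(\frac12,1)$, and note that $b=(2-\alpha)c_-$. The probability in \eqref{eq:m} exceeds $\frac12$ for $y<d$ and equals $\frac12$ for $d\le y\le1$. In the latter case $m(y)\le(b+\alpha c_+)/2<c_+$, so $l\le d$.

For $y<d$ we have $m(y)>(b+\alpha c_-)/2=c_-$, and so $v>c_-$ almost everywhere on $(0,d)$. For $d\le y\le1$, the point $y+X$ lies in $(0,d)$ with positive probability, so \eqref{eq:m} again gives $m(y)>c_-$. Hence $h=1$.
\end{proof}

\begin{proof}[Example \ref{ex:nonconvex}]
Since $c_p<c_e$, every $V\in\K$ satisfies
\[
TV(s)=\E\big[-\min(R,s)+G\big((s-R)^+\big)\big].
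\]
With $c_p=0$, if $V$ is nonincreasing then so is $G$, and $TV$ is strictly decreasing. Value iteration shows that $V^*$ is nonincreasing, and hence $V^*=TV^*$ is strictly decreasing. On $[\frac14,1]$,
\[
V^*(s)=\text{const}-\tfrac s2+\tfrac12\E\big[G^*(s-R)\,\big|\,R<\tfrac14\big].
\]
Now $G^*(y)=\alpha\E[V^*((y+X)^+)]$ equals $\alpha V^*(0)$ for $y\le\frac12$ and is smaller for $y\ge\frac34$. So the chord of $V^*$ over $[\frac14,\frac12]$ has slope $-\frac12$, while the chord over $[\frac12,1]$ has slope below $-\frac12$. This violates convexity. Raising $c_p$ from $0$ changes $V^*$ by at most $c_p\E[E_{PFC}]/(1-\alpha)$, so the violation persists for small $c_p$.
\end{proof}

\end{document}
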